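\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\C}{\mathcal{C}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\F}{\mathbb{F}_2}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ent}{\mathsf{H}}
\newcommand{\w}{\mathsf{w}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\cone}{cone}

\title{Thresholds for the Pseudocodeword Redundancy of Random Codes under Generalized Parity Checks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A random binary linear code of fixed rate $R$ and large length $n$ is known to have infinite AWGNC, BSC, and max-fractional pseudocodeword redundancy. We strengthen this by allowing linear supercodes in place of single parity checks. For checks involving at most $\tau n$ coordinates we find the exact threshold $\tau^*>R$: with high probability the pseudoredundancy is infinite for $\tau<\tau^*$ and bounded by a constant for $\tau>\tau^*$. For checks that combine at most $\lambda n$ parity equations of arbitrary weight, it is infinite for $\lambda$ below an explicit $\lambda_0>0$. For the AWGNC and the BSC it is at least exponential for $\lambda<\tau^*-R$ and bounded for $\lambda>\tau^*-R$.
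\end{abstract}

\section{Introduction}

A linear-programming (LP) decoder optimizes over a relaxation of the codeword polytope, so the transmitted word has to compete with pseudocodewords as well as codewords. The role of the minimum distance $D$ is then taken by the minimum pseudoweight \cite{FKKR,VK}. This quantity depends on the parity-check matrix and never exceeds $D$. The \emph{pseudocodeword redundancy} (or pseudoredundancy) $\rho(\C)$ counts the rows needed to raise it to $D$.

For the erasure channel $\rho(\C)$ is always finite \cite{SV}, and the same was conjectured for the BSC in \cite{KS}. Zumbr\"agel, Flanagan and Skachek \cite{ZFS,ZSF} proved instead that, for a random code of fixed rate, the AWGNC, BSC, and max-fractional pseudoredundancies are infinite. Bounds and exact values for special classes of codes are given in \cite{ZSF,LZGW}.

When redundant rows do not suffice, one can merge several rows into a single check and impose the convex hull of the resulting local code. Such checks go back to Tanner \cite{Tanner}, and were used for LP decoding in \cite{FS,BG}. For LDPC codes, limits on the benefit of redundant rows and of lift-and-project hierarchies were proved in \cite{BA} and \cite{GL}. Merging all rows into one check always gives minimum pseudoweight $D$. It is therefore natural to ask how large the checks can be made before the theorem of \cite{ZFS} fails. Its proof, which rests on the dual distance, concerns single rows only, and we know of no earlier answer.

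In this paper we answer the question for random codes of length $n$, fixed rate $R$, and relative distance $\delta=h^{-1}(1-R)$, where $h$ is the binary entropy function. Put
\begin{equation}\label{eq:thr}
\tau^*=\frac{R}{1-h(p^*)},\qquad
p^*=\begin{cases}(1-\sqrt{1-\delta})/2&\text{(AWGNC)},\\ \delta/2&\text{(BSC)},\\ \delta&\text{(max-fractional)}.\end{cases}
\end{equation}
Suppose first that each check involves at most $\tau n$ coordinates, where $\tau>R$. Such checks already imply all ordinary parity checks. We show that with high probability the pseudoredundancy is infinite for $\tau<\tau^*$, while a constant number of checks attain pseudoweight exactly $D$ for $\tau>\tau^*$. We also find the best attainable minimum pseudoweight up to $o(n)$ (Theorem~\ref{thm:degree}). For the max-fractional weight $\tau^*=1$, so the checks must involve almost all coordinates.

Suppose next that a check may involve all coordinates, but combines at most $\lambda n$ rows. We show that the pseudoredundancy is still infinite for $\lambda$ below an explicit $\lambda_0>0$. Thus the theorem of \cite{ZFS} extends from one row per check to linearly many. For the AWGNC and the BSC, the pseudoredundancy drops from at least exponential to bounded at $\lambda=\tau^*-R$ (Theorem~\ref{thm:order}). We do not decide whether it is finite for $\lambda_0\le\lambda\le\tau^*-R$.

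The main difficulty is that there are $2^{\Theta(n^2)}$ checks of the second kind, and they may be chosen after the code is known. Section~\ref{sec:syn} controls all of them at once by means of the polynomial Freiman--Ruzsa theorem \cite{GGMT}. Section~\ref{sec:pcw} constructs the pseudocodewords, Section~\ref{sec:rep} constructs the matching families of checks, and Section~\ref{sec:main} combines the two.

\section{General Settings}

Logarithms are to base $2$, and $h^{-1}$ takes values in $[0,1/2]$. A binary vector is identified with its support in $[n]=\{1,\dots,n\}$ and with a point of $\mathbb{R}^n$. For real vectors and $T\subseteq[n]$ we write $x(T)=\sum_{i\in T}x_i$ and $\langle x,y\rangle_T=\sum_{i\in T}x_iy_i$. The all-one vector is $\one$.

The three pseudoweights of a nonzero vector $x\ge0$ are \cite{FKKR,VK}
\[
\w_{\rm AWGNC}(x)=\frac{x([n])^2}{\|x\|_2^2},\qquad
\w_{\rm BSC}(x)=2\Phi^{-1}\bigl(\Phi(n)/2\bigr),\qquad
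\w_{\text{max-frac}}(x)=\frac{x([n])}{\max_i x_i}.
\]
Here $\Phi(j)$ is the sum of the $j$ largest entries of $x$, interpolated linearly between integers.

\begin{definition}
A \emph{check} for a linear code $\C\subseteq\F^n$ is a linear code $\B$ with $\C\subseteq\B\subseteq\F^n$. Its \emph{order} is $\dim\B^\perp$, and its \emph{degree} is the size of the support of $\B^\perp$. A \emph{representation} of $\C$ is a family of checks with intersection $\C$. Its \emph{pseudocodewords} are the vectors that lie in the conic hull $\cone(\B)$ of every member $\B$. Its \emph{minimum pseudoweight} is the least pseudoweight of a nonzero pseudocodeword.
\end{definition}

Codewords are pseudocodewords, so the minimum pseudoweight is at most the minimum distance $D$ of $\C$. For each of the three pseudoweights we define:
\begin{itemize}
\item $\rho_\ell(\C)$, the least number of checks in a representation with minimum pseudoweight $D$ and all orders at most $\ell$;
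\item $\sigma_L(\C)$, the same with all degrees at most $L$ in place of the bound on the orders;
\item $\w_L(\C)$, the largest minimum pseudoweight of a representation with all degrees at most $L$.
\end{itemize}
The first two are $\infty$ if no such representation exists. For $T\subseteq[n]$, let $\C_T$ be the check consisting of all words that agree on $T$ with some word of $\C$. Its dual consists of the words of $\C^\perp$ supported in $T$. Hence every check of degree at most $L$ contains some $\C_T$ with $|T|\le L$.

Throughout, $0<R<1$ is fixed. A \emph{random code} is the row space $\C$ of a uniformly random binary $k\times n$ matrix $G$, where $k=Rn+o(n)$. We write w.h.p.\ for ``with probability tending to $1$ as $n\to\infty$''. It is standard (see \cite{BF}) that w.h.p.\ $\dim\C=k$, that $D=\delta n+o(n)$ with $\delta=h^{-1}(1-R)$, and that the dual distance is $\Omega(n)$. Implied constants depend only on the fixed parameters.

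Finally, for $0<p<1/2$ put
\[
\Lambda(p)=\frac{R\,h(p)}{1-h(p)},\qquad
\omega(p)=\begin{cases}4p(1-p)&\text{(AWGNC)},\\ 2p&\text{(BSC)},\\ p&\text{(max-fractional)}.\end{cases}
\]
Both functions are continuous and strictly increasing. The numbers in \eqref{eq:thr} satisfy $\omega(p^*)=\delta$ and $\tau^*=R+\Lambda(p^*)$.

\section{Basic Connections}

The first lemma relates both quantities to the pseudoredundancy $\rho(\C)$ of \cite{ZFS}.

\begin{lemma}\label{lem:rel}
Let $\C$ have dimension $k$. Then $\rho(\C)=\rho_1(\C)$. If $\sigma_{k+1}(\C)=\infty$, then $\rho(\C)=\infty$.
\end{lemma}

\begin{proof}
The conic hull of the code defined by a single row $v$ is given by $x\ge0$ and $x_i\le x(v\setminus\{i\})$ for $i\in v$. These are the inequalities of the fundamental cone \cite{VK}, which proves the first claim. Every dual codeword is a disjoint union of dual codewords of minimal support, whose inequalities imply its own. The latter words have weight at most $k+1$, which proves the second claim.
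\end{proof}

\begin{lemma}\label{lem:rank}
For a random code, w.h.p.\ every check $\C_T$ has order at most $\max\{|T|-k,0\}+2\sqrt n$.
\end{lemma}

\begin{proof}
The order is $|T|$ minus the rank of the columns of $G$ in $T$. The rank of a random binary matrix falls short of its smaller dimension by at least $j$ with probability at most $4\cdot2^{-j^2}$, by a union bound over the $j$-dimensional subspaces it could annihilate. Take $j=\lceil2\sqrt n\rceil$ and sum over $T$.
\end{proof}

For $0<w\le n$ define
\[
\cZ(w)=\begin{cases}\{z\ge0:\|z\|_2^2\le w\}&\text{(AWGNC)},\\ \{z\in[0,2]^n: z([n])\le w\}&\text{(BSC)}.\end{cases}
\]

\begin{lemma}\label{lem:dual}
For the AWGNC and the BSC, a nonzero $x\ge0$ has pseudoweight at least $w$ if and only if $\langle\one-z,x\rangle\ge0$ for all $z\in\cZ(w)$.
\end{lemma}

\begin{proof}
The maximum of $\langle z,x\rangle$ over $\cZ(w)$ is $\sqrt w\,\|x\|_2$ in the first case and $2\Phi(w/2)$ in the second.
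\end{proof}

\section{Syndromes of Supercodes}\label{sec:syn}

\emph{Noise of rate $q$} means a random $e\in\F^n$ with independent Bernoulli$(q)$ entries, where $0<q<1/2$. In this section we find the noise rate at which the syndrome becomes uniform for every check of order at most $\lambda n$. For a single random code this is the known smoothing problem \cite{DDRT,PB}; here all its supercodes of a given codimension are treated simultaneously.

Let $\Ent$ denote Shannon entropy, and let $u_U$ be uniformly distributed on a subspace $U$. Random variables in a sum are taken to be independent. The data processing inequality $I(X;X+Y+Z)\le I(X;X+Y)$ gives the Kaimanovich--Vershik inequality
\begin{equation}\label{eq:KV}
\Ent(X+Y+Z)-\Ent(Y+Z)\le\Ent(X+Y)-\Ent(Y).
\end{equation}
We also use the entropic polynomial Freiman--Ruzsa theorem. The following is \cite[Theorem 1.8]{GGMT} with both variables equal to $Y$.

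\begin{theorem}[Gowers, Green, Manners, Tao]\label{thm:PFR}
Let $Y,Y'$ be independent and identically distributed on $\F^m$. There is a subspace $U\subseteq\F^m$ with
\[
\Ent(Y+u_U)-\tfrac12\Ent(Y)-\tfrac12\dim U\le6\bigl(\Ent(Y+Y')-\Ent(Y)\bigr).
\]
\end{theorem}

This theorem was applied to Reed--Muller codes in \cite{ASSV}. The device used below, of passing to iterated sums until the doubling is small, appears in \cite{BLR}.

Let $A$ be a binary $m\times n$ matrix with $m\le n$ and columns $a_1,\dots,a_n$, and let $e$ be noise of rate $q$. Put $Z_i=\sum_{j\le i}e_ja_j$ and $Z=Z_n=Ae$. On the span $V_i$ of $a_1,\dots,a_i$ define $f_i(z)=-\log\Pr[Z_i=z]$, so that $\E f_i(Z_i)=\Ent(Z_i)$. Flipping $e_j$ shows that $|f_i(z+a_j)-f_i(z)|\le\log\frac{1-q}{q}$ for $j\le i$. McDiarmid's inequality therefore gives, for every $g\in V_i$,
\begin{equation}\label{eq:conc}
\Pr\bigl[\,|f_i(Z_i+g)-\E f_i(Z_i+g)|\ge t\,\bigr]\le2\exp\bigl(-\Omega(t^2/n)\bigr),
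\end{equation}
where the constant depends only on $q$.

Call $A$ \emph{$\eps$-reduced} (for the rate $q$) if
\[
\Ent(Z+u_U)-\Ent(Z)\ge\eps\dim U\quad\text{for every subspace }U\subseteq\F^m.
\]
The next lemma says that only about $m/h(q)$ columns of such a matrix can be chosen freely.

\begin{lemma}\label{lem:count}
Fix $q$ and $0<\eps<h(q)$. For $m\le n$, the number of $\eps$-reduced $m\times n$ matrices is at most
\[
2^{\,m^2/(h(q)-\eps)+O(n^2/\log n)}.
\]
\end{lemma}

\begin{proof}
Let $A$ be $\eps$-reduced and $n$ large. For $0\le i<n$ put
\[
S_i=\{g\in V_i:\E f_i(Z_i+g)\le\Ent(Z_i)+n^{2/3}\}.
\]
This set contains $0$ and depends only on $a_1,\dots,a_i$.

We first show that few columns satisfy $a_{i+1}\notin S_i$. For such a column, $e_{i+1}$ can be estimated from $Z_{i+1}$ with error probability $o(1)$. If $a_{i+1}\notin V_i$, test whether $Z_{i+1}\in V_i$. Otherwise compare $f_i(Z_{i+1})$ with $\Ent(Z_i)+n^{2/3}/2$, and apply \eqref{eq:conc} with $g=0$ and $g=a_{i+1}$. By Fano's inequality,
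\[
\Ent(Z_{i+1})-\Ent(Z_i)=I(e_{i+1};Z_{i+1})\ge h(q)-\eps.
\]
The entropies $\Ent(Z_i)$ are nondecreasing and at most $m$. So there are at most $m/(h(q)-\eps)$ such columns.

We next show that every $S_i$ is small. Let $X$ be uniform on $S_i$. Gibbs' inequality gives
\[
\Ent(Z_i+X)\le\E f_i(Z_i+X)\le\Ent(Z_i)+n^{2/3}.
\]
Let $X_j$ be the sum of $2^j$ independent copies of $X$. Repeated use of \eqref{eq:KV} yields $\Ent(Z+X_j)-\Ent(Z)\le2^jn^{2/3}$. Put $J=\lfloor(\log n)/6\rfloor$. All entropies are at most $n$, so some $0\le j<J$ has $\Ent(X_{j+1})-\Ent(X_j)\le n/J$. Theorem~\ref{thm:PFR}, applied to $Y=X_j$, gives a subspace $U$ with
\[
\bigl(\Ent(Y+u_U)-\Ent(Y)\bigr)+\bigl(\Ent(Y+u_U)-\dim U\bigr)\le12n/J.
\]
Both brackets are nonnegative, so each is at most $12n/J$. Since $A$ is reduced, \eqref{eq:KV} now gives
\begin{align*}
\eps\dim U&\le\Ent(Z+u_U)-\Ent(Z)\\
&\le\bigl(\Ent(Z+Y+u_U)-\Ent(Z+Y)\bigr)+\bigl(\Ent(Z+Y)-\Ent(Z)\bigr)\le12n/J+n^{5/6}.
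\end{align*}
Consequently
\[
\log|S_i|=\Ent(X)\le\Ent(Y+u_U)\le\dim U+12n/J=O(n/\log n).
\]

To specify $A$, give the set of indices with $a_{i+1}\notin S_i$, using $n$ bits, and then list the columns in order. Each of these columns takes $m$ bits, and each other column takes $O(n/\log n)$ bits.
\end{proof}

\begin{theorem}\label{thm:smooth}
Fix $0<q<1/2$ and $0<\lambda<\Lambda(q)$. There is $\kappa>0$ such that w.h.p.\ a random code $\C$ has the following property. For every matrix $A$ whose rows are $m\le\lambda n$ linearly independent words of $\C^\perp$, and for noise $e$ of rate $q$,
\begin{equation}\label{eq:smooth}
\sum_{z\in\F^m}\bigl|\Pr[Ae=z]-2^{-m}\bigr|\le2^{-\kappa n}.
\end{equation}
\end{theorem}

\begin{proof}
Choose $q_1<q$ with $\lambda<\Lambda(q_1)$, that is, $\lambda/h(q_1)<R+\lambda$. Write $1-2q=\theta(1-2q_1)$ with $0<\theta<1$. There is $\kappa_1>0$ such that w.h.p.\ $\theta^{|v|}\le2^{-\kappa_1n}$ for all nonzero $v\in\C^\perp$. Fix $0<\eps<h(q_1)$ so small that $3\eps\le\kappa_1$ and
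\begin{equation}\label{eq:eps}
\lambda/(h(q_1)-\eps)<R+\lambda.
\end{equation}

For a subspace $W\subseteq\F^n$ with generator matrix $A$, let $Z=Ae'$, where $e'$ is noise of rate $q_1$. The deficiency $\Delta(W)=\dim W-\Ent(Z)$ does not depend on the choice of $A$. We claim that w.h.p.
\begin{equation}\label{eq:def}
\Delta(W)\le2\eps n\quad\text{for all }W\subseteq\C^\perp\text{ with }\dim W\le\lambda n.
\end{equation}
Suppose that $W_0$ violates this. Let $W\subseteq W_0$ maximize $\Delta(W)-\eps\dim W$. The maximum exceeds $\eps n$, so $m=\dim W>\eps n$. Let $A$ be any $m\times n$ generator matrix of $W$. For a subspace $U\subseteq\F^m$, the subcode $W'=\{vA:v\in U^\perp\}$ has dimension $m-\dim U$, and its syndrome is equivalent to $Z$ modulo $U$. Thus $\Delta(W')=m-\Ent(Z+u_U)$. By maximality,
\[
\Ent(Z+u_U)-\Ent(Z)=\Delta(W)-\Delta(W')\ge\eps\dim U.
\]
So all generator matrices of $W$ are $\eps$-reduced for the rate $q_1$, and there are at least $2^{m^2-2}$ of them. A given $m$-dimensional space lies in $\C^\perp$ with probability $2^{-km}$. By Lemma~\ref{lem:count}, the claim fails with probability at most
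\[
\sum_{\eps n<m\le\lambda n}2^{\,m\left(m/(h(q_1)-\eps)-m-k\right)+o(n^2)},
\]
which is $2^{-\Omega(n^2)}$ by \eqref{eq:eps}. This proves \eqref{eq:def}.

Now let $A$ be as in the theorem, and let $P$ be the law of $Ae'$. Write $P=P'+P''$, where $P'$ is the restriction of $P$ to the points with $P(z)\le2^{-m+3\eps n}$. By \eqref{eq:def} and \eqref{eq:conc}, $\|P''\|_1=2^{-\Omega(n)}$. The law of $Ae$ is $P*Q$, where $Q$ is the syndrome law for noise of rate $(1-\theta)/2$. Its Fourier coefficients are $\widehat Q(v)=\sum_zQ(z)(-1)^{v\cdot z}=\theta^{|vA|}$. By the Cauchy--Schwarz inequality and Parseval's identity,
\[
\bigl\|P'*Q-2^{-m}\|P'\|_1\bigr\|_1^2\le\sum_{v\ne0}\widehat{P'}(v)^2\,\widehat Q(v)^2\le2^{-2\kappa_1n}\,2^m\sum_zP'(z)^2\le2^{-\kappa_1n}.
\]
So the left side of \eqref{eq:smooth} is at most $2^{-\kappa_1n/2}+2\|P''\|_1$.
\end{proof}

The bound $\Lambda(q)$ is best possible. If $\Lambda(q)<\lambda<1-R$, then $\C^\perp$ has $m=\lfloor\lambda n\rfloor$ independent words supported on a set of $k+m$ coordinates. Their syndrome has entropy at most $(k+m)h(q)=m-\Omega(n)$.

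\section{Pseudocodewords of Random Codes}\label{sec:pcw}

As in \cite{ZFS}, we use pseudocodewords with only two distinct entries. Fix $0<p<1/2$. For $y\in\F^n$, let $x^y$ have the entry $1-p$ on the support of $y$ and the entry $p$ elsewhere. Suppose that $|y|=pn+o(n)$. Then, up to $o(n)$, the sum of the entries is $2p(1-p)n$, half of this sum lies on the support of $y$, and the sum of squares is $p(1-p)n$. Therefore
\begin{equation}\label{eq:weights}
\begin{gathered}
\w_{\rm AWGNC}(x^y)=4p(1-p)n+o(n),\qquad\w_{\rm BSC}(x^y)=2pn+o(n),\\
\w_{\text{max-frac}}(1,p,\dots,p)=pn+O(1).
\end{gathered}
\end{equation}
In each case the value is $\omega(p)n+o(n)$.

Call $y$ \emph{good} for a check $\B$ if $x^y\in\conv(\B)$, and \emph{bad} otherwise. Reflecting the coordinates in the support of $y$ shows that $y$ is good if and only if $p\one\in\conv(y+\B)$. So being good is a property of the coset.

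\begin{lemma}\label{lem:hull}
Fix $0<q<p<1/2$ and $\kappa>0$, and let $n$ be large. Let $\B$ have a full-rank parity-check matrix $A$ satisfying \eqref{eq:smooth}, and let $\B^\perp$ have no words of weight $1$ or $2$. Then at most a fraction $2^{-\kappa n/2}$ of the cosets of $\B$ are bad. If $p>2q(1-q)$, then no coset is bad.
\end{lemma}

\begin{proof}
A uniform word of a coset has pairwise independent uniform coordinates. Conditioning on coordinate $i$ shows that the convex hull of the coset contains the two points obtained from $\frac12\one$ by changing that coordinate to $0$ or $1$. Hence it contains $\frac12\one+\xi$ whenever $\|\xi\|_1\le\frac12$. Suppose that it also contains a point $\mu$ with $\|\mu-q'\one\|_1\le2/n$, for a fixed $q'<p$. With $t=(p-q')/(\frac12-q')$ we have
\[
p\one=(1-t)\mu+t\Bigl(\tfrac12\one-\tfrac{1-t}{t}(\mu-q'\one)\Bigr),
\]
so the coset is good for large $n$. It remains to find such points $\mu$.

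Let $e$ be noise of rate $q$, let $P$ be the law of $Ae$, and put $\mu(z)=\E[e\mid Ae=z]$. This point lies in the convex hull of the coset with syndrome $z$. If $P_i$ is the law of $\sum_{j\ne i}e_ja_j$, then $P(z)=(1-q)P_i(z)+qP_i(z+a_i)$ and $P(z)\mu_i(z)=qP_i(z+a_i)$. Hence
\[
P(z)\bigl(\mu_i(z)-q\bigr)=\frac{q(1-q)}{1-2q}\bigl(P(z+a_i)-P(z)\bigr).
\]
By \eqref{eq:smooth}, $\sum_zP(z)\|\mu(z)-q\one\|_1=O(n2^{-\kappa n})$. Call $z$ regular if $\|\mu(z)-q\one\|_1\le1/n$. By Markov's inequality and \eqref{eq:smooth}, all but a fraction $O(n^22^{-\kappa n})$ of the syndromes are regular. Taking $q'=q$ proves the first claim.

More than half of the syndromes are regular, so every syndrome is a sum $z_1+z_2$ of two regular ones. Add, over $\F$, independent samples of $e$ conditioned on $Ae=z_1$ and on $Ae=z_2$. The sum has syndrome $z_1+z_2$, and its $i$th coordinate has mean $\mu_i(z_1)+\mu_i(z_2)-2\mu_i(z_1)\mu_i(z_2)$. This vector of means is within $\ell_1$-distance $2/n$ of $2q(1-q)\one$. Taking $q'=2q(1-q)$ proves the second claim.
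\end{proof}

\begin{proposition}\label{prop:pcw}
Fix $0<p<1/2$ and $\lambda>0$. For a random code, each of the following holds w.h.p.
\begin{itemize}
\item[(a)] If $\lambda<\Lambda(q)$ for some $0<q<1/2$ with $2q(1-q)<p$, then every $y$ is good for every check of order at most $\lambda n$.
\item[(b)] If $\lambda<\Lambda(p)$, then every $y$ is good for every check of degree at most $(R+\lambda)n$.
\item[(c)] If $\lambda<\Lambda(p)$, then for every family of at most $2^{\kappa'n}$ checks of order at most $\lambda n$, some $y$ with $\bigl||y|-pn\bigr|\le n^{2/3}$ is good for all its members. Here $\kappa'>0$ is a constant.
\end{itemize}
In (a) and (b), the convex hull of each such check also contains $(1,p,\dots,p)$.
\end{proposition}

\begin{proof}
Part (a) follows from Theorem~\ref{thm:smooth} and Lemma~\ref{lem:hull}. For (b) and (c), choose $q<p$ and $\lambda<\lambda'<\Lambda(q)$, and take $\kappa$ from Theorem~\ref{thm:smooth} for $q$ and $\lambda'$.

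For (c), let $y$ be noise of rate $p$. It is a sum of noise of rate $q$ and further independent noise, so its syndrome also satisfies \eqref{eq:smooth}. Hence $y$ is bad for a given check with probability at most $2\cdot2^{-\kappa n/2}$. Take $\kappa'=\kappa/4$, and use the union bound and the concentration of $|y|$.

For (b) we remove the bad cosets by adding a few random generators, as is usual for covering codes \cite{Cohen}. Let $t=\lceil\sqrt n\rceil$, and let $\C'$ be the random code spanned by the first $k-t$ rows of $G$. By Lemma~\ref{lem:rank}, w.h.p.\ every $\C'_T$ with $|T|\le(R+\lambda)n$ has order at most $\lambda'n$. By Theorem~\ref{thm:smooth} and Lemma~\ref{lem:hull}, at most a fraction $2^{-\kappa n/2}$ of its cosets are then bad. Fix such a $\C'$. For given $T$ and $y$, the probability that $y+g$ is bad for $\C'_T$ for each of the last $t$ rows $g$ of $G$ is at most $2^{-\kappa tn/2}$. There are at most $4^n$ pairs $(T,y)$, so w.h.p.\ this happens for none of them. Since $y+g+\C'_T\subseteq y+\C_T$, the word $y$ is good for $\C_T$ and for every check containing $\C_T$.

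For the last assertion, condition on the first column of $G$, which is nonzero w.h.p. Row operations depending only on this column turn it into a unit vector and leave the other columns uniform. So $\C$ contains a word $(1,y)$, and the shortened code $\C^0=\{v:(0,v)\in\C\}$ is a random code with parameters $n-1$ and $k-1$. Shortening a check $\B$ gives a check $\B^0$ for $\C^0$ of no larger order or degree. Apply (a) or (b) to $\C^0$, with a slightly larger $\lambda$. We get $p\one\in\conv(y+\B^0)$, and $\{1\}\times(y+\B^0)\subseteq\B$.
\end{proof}

\section{Representations Based on Punctured Codes}\label{sec:rep}

We now construct representations that match Proposition~\ref{prop:pcw}(b). We need two lemmas, both for the AWGNC and the BSC. The first supplies a Chernoff bound.

\begin{lemma}\label{lem:chernoff}
For $0<p<1/2$ there is $s>0$ such that the function $\psi(t)=\log\bigl((1+2^{-s(1-t)})/2\bigr)$ satisfies
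\[
\sum_i\psi(z_i)\le-(1-h(p))n\quad\text{for all }z\in\cZ(\omega(p)n).
\]
\end{lemma}

\begin{proof}
Extend $\omega$ to $[0,1]$ as $4u(1-u)$ for the AWGNC and as $2\min\{u,1-u\}$ for the BSC, and put $\nu=4$ and $\nu=2$, respectively. In the first case $4(1-t)u\ge\omega(u)-t^2$. In the second case $2(1-t)u\ge\omega(u)-t$ for $0\le t\le2$, as one checks at $t=0$ and $t=2$. So for all $u\in[0,1]^n$,
\[
\nu\langle\one-z,u\rangle\ge\sum_i\bigl(\omega(u_i)-\omega(p)\bigr).
\]
The entropy $h(u_i)$ is an increasing concave function of $\omega(u_i)$. This is clear for the BSC, and for the AWGNC it follows from the series
\[
h(u_i)=1-\frac1{\ln2}\sum_{j\ge1}\frac{(1-\omega(u_i))^j}{2j(2j-1)}.
\]
The tangent at $\omega(p)$ gives $s>0$ with $h(u_i)\le h(p)+\frac s\nu\bigl(\omega(u_i)-\omega(p)\bigr)$. Hence
\[
\sum_ih(u_i)-s\langle\one-z,u\rangle\le nh(p).
\]
The maximum of the left side over $u$ is $\sum_i\log(1+2^{-s(1-z_i)})$.
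\end{proof}

To reach $D$ exactly, we must treat separately the codewords for which the inequality of Lemma~\ref{lem:dual} is nearly tight. Put $K=\lceil8/\delta\rceil+1$ and $\eta=\delta/(16K)$. In a family of words, a coordinate is \emph{private} to a word if it lies in the support of that word and of no other.

\begin{lemma}\label{lem:private}
Let $D\ge\delta n/2$ and $z\in\cZ(D)$, and put
\[
\cD=\{c\in\C\setminus\{0\}:\langle\one-z,c\rangle\le\eta n\}.
\]
Then $|\cD|<K$, and each word of $\cD$ has at least $D/4$ private coordinates.
\end{lemma}

\begin{proof}
For the AWGNC, each $c\in\cD$ satisfies
\[
\|c-z\|_2^2=2\langle\one-z,c\rangle-|c|+\|z\|_2^2\le2\eta n.
\]
Two such words are at Hamming distance at most $8\eta n<D$. So $|\cD|\le1$, and the claim follows.

For the BSC, put $y=z/2$ and $\bar y=\one-y$. Both lie in $[0,1]^n$, and $y([n])\le D/2$. For $c\in\cD$ we have $D\le|c|\le2y(c)+\eta n\le D+\eta n$. Distinct $c,c'\in\cD$ therefore satisfy
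\[
|c\cap c'|\le\frac{|c|+|c'|-D}2\le\frac D2+\eta n,\qquad
y(c\cap c')\ge y(c)+y(c')-\frac D2\ge\frac D2-\eta n.
\]
Thus $\bar y(c\cap c')\le2\eta n$, while $\bar y(c)\ge D/2$. In any subfamily of at most $K$ words, each word then has at least $D/2-2K\eta n\ge D/4$ private coordinates. Since $KD/4>n$, there is no subfamily of size $K$.
\end{proof}

The following construction uses cyclically shifted windows, a device familiar from minimum-distance decoding (see \cite{BKT}). Its analysis uses the linear independence argument of Zyablov and Pinsker \cite{ZP}.

\begin{proposition}\label{prop:rep}
Fix $0<p<1/2$ and $\tau$ with $R+\Lambda(p)<\tau<1$, and one of the three pseudoweights. There is a constant $M$ such that w.h.p.\ a random code has a representation by at most $M$ checks $\C_T$, all with $|T|\le\tau n$, whose minimum pseudoweight is at least $w=\min\{D,\omega(p)n\}$.
\end{proposition}

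\begin{proof}
Choose positive integers $a<b$ with $(a+1)/b<\tau$ such that $\alpha=a/b$ satisfies
\[
\zeta:=\alpha(1-h(p))-R>0.
\]
For a partition $(E_0,\dots,E_{b-1})$ of $[n]$, put $T_u=E_{u+1}\cup\dots\cup E_{u+a}$, with indices modulo $b$. Every coordinate lies in exactly $a$ of the $b$ sets $T_u$.

Take $N$ independent partitions, where the constant $N$ is chosen below. In each, assign the coordinates to parts uniformly, independently of each other and of $G$. For each partition, use the $b^2$ checks $\C_{T_u\cup E_v}$. W.h.p.\ all parts have size $n/b+o(n)$, so that $|T_u\cup E_v|\le\tau n$. Also fix an information set $I$, split its complement into $O(1)$ sets $I'$ of size at most $\tau n-k$, and add the checks $\C_{I\cup I'}$. These have intersection $\C$, so we obtain a representation with $O(1)$ checks. Let $x$ be one of its nonzero pseudocodewords.

\emph{The max-fractional weight.} One partition suffices. As $\zeta>0$, the Gilbert--Varshamov argument shows that w.h.p.\ every nonzero codeword has weight at least $\alpha pn$ on every $T_u$. Let $i\in E_v$. On $T_u\cup E_v$, the vector $x$ agrees with a combination $\sum_{c\ne0}\beta_cc$ of codewords with $\beta_c\ge0$. Hence $x(T_u)\ge\alpha pn\sum_c\beta_c\ge\alpha pn\,x_i$. Summing over $u$ gives $x([n])\ge pn\,x_i$, as required.

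From now on we consider the AWGNC or the BSC.

\emph{Step 1: two events of high probability.} Take $s$ and $\psi$ from Lemma~\ref{lem:chernoff}, and put $\theta=\min\{\alpha\eta/2,\zeta/(4s)\}$. Choose $0<\eps\le\min\{\zeta/4,\theta/(4K)\}$ such that $1/\eps$ is an integer. Let
\[
\Gamma=\{0,\eps,2\eps,\dots,1/\eps\},\qquad F=\{0,1\}\cup(1-\Gamma)\cup\psi(\Gamma).
\]
A partition \emph{balances} $f\in F^n$ if $|f(E_u)-f([n])/b|\le\eps n/b$ for all $u$. In that case $|f(T_u)-\alpha f([n])|\le\eps n$ for all $u$. By Hoeffding's inequality, a random partition fails to balance a given $f$ with probability $2^{-\Omega(n)}$.

Let $\tilde z\in\cZ(\omega(p)n)\cap\Gamma^n$. A word $c$ \emph{defeats} a partition for $\tilde z$ if the partition balances $(\psi(\tilde z_i))_i$, but $\langle\one-\tilde z,c\rangle_{T_u}\le2\theta n$ for some $u$. For a uniformly random word $c$,
\[
\log\E\,2^{-s\langle\one-\tilde z,c\rangle_{T_u}}=\sum_{i\in T_u}\psi(\tilde z_i).
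\]
By Markov's inequality and Lemma~\ref{lem:chernoff}, it defeats a given partition with probability at most
\[
b\,2^{(2s\theta-\alpha(1-h(p))+\eps)n}\le b\,2^{-(R+\zeta/4)n}.
\]
Linearly independent messages are mapped by $G$ to independent uniform words. So there is a constant $t$, not depending on $N$, such that w.h.p.\ the following hold.
\begin{itemize}
\item[(A)] For each $f\in F^n$, fewer than $t$ of the partitions fail to balance $f$.
\item[(B)] There is no $\tilde z$ for which $t$ linearly independent codewords defeat $t$ different partitions, one each.
\end{itemize}
Indeed, the two failure probabilities are at most $|F|^nN^t2^{-\Omega(tn)}$ and $|\Gamma|^nN^t\bigl(b\,2^{k-(R+\zeta/4)n}\bigr)^t$. Put $N=t(2^t+2K+1)$, and assume (A), (B) and $D\ge\delta n/2$.

\emph{Step 2: choosing a partition.} Fix $z\in\cZ(w)$, put $\gamma=\one-z$, and let $\cD$ be as in Lemma~\ref{lem:private}. By Lemma~\ref{lem:dual} it suffices to prove $\langle\gamma,x\rangle\ge0$. For a given partition write
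\[
\xi_{u,c}=\langle\gamma,c\rangle_{T_u}-\alpha\langle\gamma,c\rangle,\qquad\text{so that}\quad\sum_u\xi_{u,c}=0.
\]
We claim that one of the partitions has the following properties:
\begin{itemize}
\item[(i)] $|\xi_{u,c}|\le\theta n/K$ for all $u$ and all $c\in\cD$;
\item[(ii)] $E_0$ contains a private coordinate $i_c$ of each $c\in\cD$;
\item[(iii)] $\langle\gamma,c\rangle_{T_u}\ge\theta n$ for all $u$ and all nonzero $c\in\C\setminus\cD$.
\end{itemize}

Let $\tilde z_i$ be the largest element of $\Gamma$ not exceeding $z_i$. Then $\tilde z\in\cZ(\omega(p)n)$ and $\|z-\tilde z\|_1\le\eps n+\eps\|z\|_2^2\le3\eps n$. If a partition balances $f_c=((1-\tilde z_i)c_i)_i$, it follows that
\begin{equation}\label{eq:xi}
|\xi_{u,c}|\le4\eps n\le\theta n/K\quad\text{for all }u.
\end{equation}
Discard the partitions that fail to balance $(\psi(\tilde z_i))_i$. Also discard those that, for some $c\in\cD$, fail to balance $f_c$ or the indicator of the private coordinates of $c$. By (A), at least $t2^t$ partitions remain. They satisfy (i) by \eqref{eq:xi}, and (ii) because $D/4>\eps n$.

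Suppose that all of them violate (iii), and choose a violating word for each. This word defeats its partition for $\tilde z$, since $3\eps\le\theta$. A nonzero $c\notin\cD$ has $\alpha\langle\gamma,c\rangle>2\theta n$, so by \eqref{eq:xi} it can violate (iii) only for partitions that fail to balance $f_c$. By (A), each word is thus chosen fewer than $t$ times. Hence at least $2^t$ distinct nonzero words are chosen, and $t$ of them are linearly independent. This contradicts (B) and proves the claim.

\emph{Step 3: adding the windows.} Take a partition with (i)--(iii). On $T_u\cup E_0$, the vector $x$ agrees with a combination $\sum_{c\ne0}\beta_{u,c}\,c$ of codewords with $\beta_{u,c}\ge0$. Let $\beta_u$ be the sum of the coefficients of the words outside $\cD$. Evaluating at $i_c$ gives $0\le x_{i_c}-\beta_{u,c}\le\beta_u$ for $c\in\cD$. Moreover, $\langle\gamma,c\rangle\ge0$ for every codeword, by Lemma~\ref{lem:dual} and $w\le D$. Using (iii), and then (i) and $|\cD|<K$, we obtain
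\[
\langle\gamma,x\rangle_{T_u}\ge\theta n\,\beta_u+\sum_{c\in\cD}\beta_{u,c}\,\xi_{u,c}\ge\sum_{c\in\cD}x_{i_c}\,\xi_{u,c}.
\]
Summed over $u$, the left side is $a\langle\gamma,x\rangle$ and the right side is $0$.
\end{proof}

\section{Pseudoredundancy of Random Codes}\label{sec:main}

We can now state the main results. Recall $p^*$ and $\tau^*$ from \eqref{eq:thr}.

\begin{theorem}\label{thm:degree}
Fix $0<R<\tau<1$ and one of the three pseudoweights, and put $p_\tau=h^{-1}(1-R/\tau)$. For a random code $\C$ of rate $R$,
\[
\w_{\tau n}(\C)/n\longrightarrow\min\{\delta,\omega(p_\tau)\}\quad\text{in probability}.
\]
If $\tau<\tau^*$, then w.h.p.\ $\sigma_{\tau n}(\C)=\infty$. If $\tau>\tau^*$, then w.h.p.\ $\sigma_{\tau n}(\C)\le M$, for a constant $M=M(R,\tau)$.
\end{theorem}

\begin{proof}
Note that $\tau=R+\Lambda(p_\tau)$. For fixed $p>p_\tau$, Proposition~\ref{prop:pcw}(b) and \eqref{eq:weights} give w.h.p.
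\[
\w_{\tau n}(\C)\le\min\{D,\omega(p)n+o(n)\}.
\]
For fixed $p<p_\tau$, Proposition~\ref{prop:rep} gives w.h.p.\ $\w_{\tau n}(\C)\ge\min\{D,\omega(p)n\}$. The limit follows. If $\tau<\tau^*$, then $\omega(p_\tau)<\delta$, so w.h.p.\ $\w_{\tau n}(\C)<D$. If $\tau>\tau^*$, apply Proposition~\ref{prop:rep} with $p^*<p<p_\tau$, for which w.h.p.\ $\omega(p)n>D$.
\end{proof}

\begin{theorem}\label{thm:order}
Fix $0<R<1$, $0<\lambda<1-R$ and one of the three pseudoweights. Put
\[
q^*=\tfrac12\bigl(1-\sqrt{1-2p^*}\bigr),\qquad\lambda_0=\Lambda(q^*),\qquad\lambda^*=\Lambda(p^*)=\tau^*-R.
\]
For a random code $\C$ of rate $R$, the following hold w.h.p.
\begin{itemize}
\item[(a)] If $\lambda<\lambda_0$, then $\rho_{\lambda n}(\C)=\infty$.
\item[(b)] For the AWGNC and the BSC, if $\lambda<\lambda^*$, then $\rho_{\lambda n}(\C)\ge2^{\Omega(n)}$.
\item[(c)] For the AWGNC and the BSC, if $\lambda>\lambda^*$, then $\rho_{\lambda n}(\C)=O(1)$.
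\end{itemize}
\end{theorem}

\begin{proof}
We have $2q^*(1-q^*)=p^*$. For (a), choose $q<q^*$ with $\lambda<\Lambda(q)$, and then $p$ with $2q(1-q)<p<p^*$. By Proposition~\ref{prop:pcw}(a) and \eqref{eq:weights}, every representation with orders at most $\lambda n$ has a pseudocodeword of pseudoweight $\omega(p)n+o(n)<D$.

For (b), choose $p<p^*$ with $\lambda<\Lambda(p)$. Proposition~\ref{prop:pcw}(c) gives the same conclusion for all such representations with at most $2^{\kappa'n}$ checks.

For (c), choose $\tau^*<\tau<R+\lambda$ and $p^*<p<p_\tau$. The representation of Proposition~\ref{prop:rep} has minimum pseudoweight $D$, and by Lemma~\ref{lem:rank} its checks have order at most $\lambda n$.
\end{proof}

By Lemma~\ref{lem:rel}, each of the two theorems contains the result of \cite{ZFS} that w.h.p.\ $\rho(\C)=\infty$.

\begin{example}
For $R=1/2$ we have $\delta\approx0.110$, and the thresholds are approximately as follows.
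\begin{center}
\begin{tabular}{lccc}
&$\tau^*$&$\lambda_0$&$\lambda^*$\\\hline
AWGNC&$0.614$&$0.061$&$0.114$\\
BSC&$0.722$&$0.114$&$0.222$\\
max-fractional&$1$&$0.237$&$0.5$
\end{tabular}
\end{center}
So for most long codes of rate $1/2$, the minimum BSC pseudoweight stays below $D$ even if one imposes the exact cone of the code on every set of $0.72n$ coordinates. A bounded number of sets of at most $0.73n$ coordinates raises it to $D$.
\end{example}

One question remains open. For checks of unrestricted degree and $\lambda_0\le\lambda<\lambda^*$, we have not shown that $\rho_{\lambda n}(\C)$ is infinite. This would follow for all three pseudoweights if Proposition~\ref{prop:pcw}(a) held under the weaker condition $\lambda<\Lambda(p)$. Under that condition, Lemma~\ref{lem:hull} shows only that an exponentially small fraction of the cosets can be bad.

\end{document}
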